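# On exact constraint qualifications for continuous linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a separated continuous linear program with essentially bounded controls has the same optimal value as its Lagrangian dual. Shapiro derived this property from conic duality under either a Slater condition or a uniform boundedness condition. We give conditions which are necessary as well as sufficient. The problem is assumed to be consistent, and its controls to split into a uniformly bounded part and a part in a fixed polyhedral cone on which the kernel is constant. Such a splitting exists for all problems with constant matrices, and under Shapiro's boundedness condition. We characterize the constraints for which no integrable cost gives a duality gap. When the kernel and the right hand side of the integral constraints are Lipschitz continuous in time, we do the same for bounded and for continuous costs, and show that costs of bounded variation need no further condition. The main tool is a Hoffman bound for monotone paths which holds pointwise in time.

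**Key words:** Continuous linear programming, conic duality, duality gap, constraint qualification, Hoffman's lemma.

**AMS subject classification:** 49N15, 90C34, 90C46

## 1 Introduction

The subject of this paper is the conic linear problem

$$
\begin{array}{ll}
\operatorname{Min}_{x\in L_\infty[0,1]^n} & \langle c,x\rangle:=\int_0^1c(t)^Tx(t)\,dt\\
\text{subject to} & (Vx)(t):=\int_0^tM(s,t)x(s)\,ds\ge a(t),\quad t\in[0,1],\\
& H(t)x(t)\ge h(t),\quad x(t)\ge0,\quad\text{a.e. }t\in[0,1],
\end{array}\tag{1.1}
$$

denoted $(CLP)$, together with its Lagrangian dual $(CLP')$. Background on such problems can be found in [1].

The duality theory of Shapiro [9], which rests on conjugate duality [8], excludes a duality gap by either interiority or compactness. For (1.1), it shows that $\mathrm{val}(CLP)=\mathrm{val}(CLP')$ for every integrable $c$ in two cases [9, Propositions 5.2–5.4]. The first is the Slater condition. The second is condition (C1) of [9]: the problem is consistent, and its feasible sets stay uniformly bounded under small perturbations of $(a,h)$. An empty initial buffer violates the first condition, and a single control without a rate limit violates the second.

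Pullan [6],[7] introduced the dual for constant matrices and developed its theory under a boundedness assumption, with strong duality for piecewise analytic data. Shindin and Weiss [10],[11] removed both boundedness and the Slater condition for constant matrices and affine data. They admit measures as controls, assume that both problems are feasible, and also compare their model with the one with bounded controls. Conditions for abstract conic problems continue to be studied, e.g., in [2],[4]. We do not know of earlier explicit necessary and sufficient conditions for (1.1).

We obtain such conditions for consistent problems under assumption (A1) of section 2. This assumption holds whenever $M$ and $H$ are constant, and also under (C1). It provides finitely many directions $d_l$ along which the controls are unlimited. What matters is how these directions act on the integral constraints that are active, at some time, for every feasible control. Informally, the results are as follows.

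- No *integrable* cost gives a gap iff no $d_l$ decreases the left hand side of such a constraint (proposition 4.1).
- No *bounded* cost gives a gap iff feasible controls can use only a vanishing amount of an offending $d_l$ near the times in question.
- No *continuous* cost gives a gap iff the amount they can use is bounded.
- Costs of *bounded variation* never give a gap.

The last three statements form proposition 5.1. They require $a$ and $M(s,\cdot)$ to be Lipschitz continuous, and a small adjustment at $t=0$. Proposition 4.1 contains the "no duality gap" assertions of [9, Propositions 5.3 and 5.4], and that of [9, Proposition 5.2] for problems satisfying (A1). Existence of optimal solutions is not studied here.

Section 2 sets up the dual problem and the standing assumption. Section 3 treats approximation of monotone paths subject to linear inequalities, and can be read on its own. The two main results are proved in sections 4 and 5.

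Finite dimensional spaces carry the max-norm. Inequalities, maxima and monotonicity of vectors are understood componentwise, and a scalar added to a vector is added to each component. The letter $C$ denotes a constant which may change from line to line. We often use Hoffman's lemma [3]: for every matrix $F$ there is a constant $C$ such that the distance from any point $z$ to the set $\{z':Fz'\ge b\}$ is at most $C\|(b-Fz)_+\|$, for every $b$ for which this set is nonempty.

## 2 Continuous linear programming

We keep the data classes of [9]. The $m\times n$ kernel $M$ is continuous and of bounded variation in $t$, the function $a$ is continuous, $H$ and $h$ are essentially bounded, and $c$ is integrable. The dual problem $(CLP')$ is

$$
\begin{array}{ll}
\operatorname{Max}_{\pi,\xi} & \int_{[0,1]}a(t)^Td\pi(t)+\int_0^1h(t)^T\xi(t)\,dt\\
\text{subject to} & \int_{[s,1]}M(s,t)^Td\pi(t)+H(s)^T\xi(s)\le c(s),\quad\text{a.e. }s\in[0,1],
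\end{array}\tag{2.1}
$$

where $\pi$ is a vector of finite nonnegative measures and $\xi\ge0$ is integrable.

Let $\Phi_\varepsilon$ be the feasible set of (1.1) with $a,h$ replaced by $a-\varepsilon$, $h-\varepsilon$. *We assume throughout that $\Phi_0$ is nonempty.* In particular, $a(0)\le0$. By [9, Propositions 2.3 and 5.1], the dual value is then the lower limit of the primal value under uniformly small perturbations of $(a,h)$. Equivalently,

$$
\mathrm{val}(CLP')=\lim_{\varepsilon\downarrow0}\ \inf_{x\in\Phi_\varepsilon}\langle c,x\rangle.\tag{2.2}
$$

"No duality gap" means that $\mathrm{val}(CLP)=\mathrm{val}(CLP')$, the common value $-\infty$ being allowed. Our structural assumption is the following.

**(A1)** There are constants $R,\varepsilon_0>0$ and a matrix $D$, with nonzero columns $d_1,\dots,d_q\ge0$ (possibly $q=0$), such that $H(t)D\ge0$ a.e. and $N:=M(s,t)D$ does not depend on $(s,t)$. Moreover, for $0\le\varepsilon\le\varepsilon_0$, every essentially bounded $x\ge0$ with $Hx\ge h-\varepsilon$ can be written as $x=w+Dj$, where $j\ge0$ is essentially bounded and

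$$
w\in W_\varepsilon:=\{w\in L_\infty[0,1]^n:\ w\ge0,\ Hw\ge h-\varepsilon,\ \|w\|_\infty\le R\}.
$$

**Proposition 2.1** *Assumption* (A1) *holds if* (i) *$H$ is constant and $M(s,t)d$ is independent of $(s,t)$ for every $d$ in the cone $K:=\{d\ge0:Hd\ge0\}$, or if* (ii) *condition* (C1) *of* [9] *holds. In case* (ii) *one can take $q=0$.*

**Proof.** (i) Let the $d_l$ generate $K$. A nonempty polyhedron $\{x\ge0:Hx\ge b\}$ is the sum of $K$ and the convex hull of its vertices, which have norm at most $C\|b\|$. This gives the decomposition for almost every $t$. Choosing the pair $(w(t),j(t))$ of least Euclidean norm makes it measurable, and $j$ is bounded because $0\le j_ld_l\le x$.

(ii) Some $\Phi_{\varepsilon_0}$ is bounded, say by $R$. Let $x^0\in\Phi_0$, and let $x\ge0$ be bounded with $Hx\ge h-\varepsilon_0$. For every set $S$ of sufficiently small measure, the function equal to $x$ on $S$ and to $x^0$ elsewhere belongs to $\Phi_{\varepsilon_0}$. Hence $\|x\|_\infty\le R$. ∎

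Assume (A1), and denote by $\mathcal J$ the set of nondecreasing Lipschitz functions $J:[0,1]\to\mathbb R^q$ with $J(0)=0$. A pair $(w,J)\in W_\varepsilon\times\mathcal J$ generates the control $x=w+DJ'$, whose *slack* is

$$
y:=Vx-a=NJ-\beta_w,\qquad\text{where }\beta_w:=a-Vw.\tag{2.3}
$$

We call the pair an *$\varepsilon$-plan* if $y\ge-\varepsilon$, and a *plan* if it is a $0$-plan. For $\varepsilon\le\varepsilon_0$ the $\varepsilon$-plans generate exactly the set $\Phi_\varepsilon$. Plans form a convex set.

The functions $\beta_w$, $\|w\|_\infty\le R$, are uniformly bounded and equicontinuous. If $w_k\in W_{\varepsilon_k}$ and $\varepsilon_k\to0$, then a subsequence converges weakly\* to some $w\in W_0$. Along it, $\beta_{w_k}\to\beta_w$ uniformly and $\langle c,w_k\rangle\to\langle c,w\rangle$. Together with (2.2) this gives the following.

**Lemma 2.1** *Under* (A1), *for every integrable $c$ there are $w\in W_0$, numbers $\varepsilon_k\to0$ and $\varepsilon_k$-plans $(w,J_k)$ such that $\langle c,w+DJ_k'\rangle\to\mathrm{val}(CLP')$.*

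Finally, we record how much slack is available in each integral constraint:

$$
\sigma_i(t):=\sup_{x\in\Phi_0}(Vx-a)_i(t)\in[0,+\infty],\qquad Z_i:=\{t\in[0,1]:\sigma_i(t)=0\}.\tag{2.4}
$$

In semi-infinite programming the points of $Z_i$ are known as immobile indices [5]. We write $N_i$ for the $i$-th row of $N$, and $g_i^T$ for the $i$-th row of $M(0,0)$. Thus $g_i^TD=N_i$.

## 3 Monotone solutions of linear inequalities

Let $\ell_i$, $i\in I_1\cup I_2$, be finitely many linear functionals on a finite dimensional space, where $I_1$ and $I_2$ are disjoint. Let $b_i$, $i\in I_2$, be real numbers. A continuous real function $u$ on a compact interval is called *$i$-admissible* if it is nondecreasing, in case $i\in I_1$, or if $u\ge b_i$, in case $i\in I_2$.

The first lemma says that if the constraints on a path can be repaired one at a time, then they can be repaired simultaneously, with a comparable error at every instant.

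**Lemma 3.1** *There is a constant $\gamma$, depending only on the functionals, with the following property. Suppose that the system $\ell_i(z)\ge b_i$, $i\in I_2$, is solvable. Let $Y$ be a continuous path on a compact interval, let $u_i$ be $i$-admissible functions, and put*

$$
e(t):=\sum_i|\ell_i(Y(t))-u_i(t)|.
$$

*Then there is a continuous path $\tilde Y$ such that every $\ell_i(\tilde Y)$ is $i$-admissible and $\|\tilde Y(t)-Y(t)\|\le\gamma e(t)$ for all $t$.*

**Proof.** Let $t_0$ minimize $e$. By Hoffman's lemma we can add to $Y$ a constant vector of norm at most $Ce(t_0)$ so that $Y(t_0)$ solves the system. Then shift $u_i$, $i\in I_1$, by a constant so that it agrees with $\ell_i(Y)$ at $t_0$, and replace $u_i$, $i\in I_2$, by $\max\{\ell_i(Y),b_i\}$. The new error is at most $Ce(t)$ for every $t$. We may therefore assume that $e(t_0)=0$.

We prove the following assertion by induction on the number of functionals. *If $e$ vanishes at some point $t_0$ and the increments of $Y$ lie in a subspace $L$, then $\tilde Y$ can be chosen with $\tilde Y-Y$ taking values in $L$, and with $\gamma$ depending only on $L$ and the functionals.* Without functionals, take $\tilde Y=Y$.

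Fix an index $i$. Apply the induction hypothesis to the other functionals, and call the resulting path $Y^1$. The function $f:=\ell_i(Y^1)$ satisfies $|f-u_i|\le Ce$. If $\ell_i$ vanishes on $L$, then $f$ is the constant $u_i(t_0)$ and we are done. Otherwise fix $z\in L$ with $\ell_i(z)=1$.

We construct an $i$-admissible function $v$ which lies between $f$ and $u_i$ and is locally constant on the set $O:=\{v\ne f\}$. For $i\in I_2$ take $v=\max\{f,b_i\}$. For $i\in I_1$ put $v=f$ where $f=u_i$, and on a component of $\{f\ne u_i\}$ with closure $[\alpha,\omega]$ put

$$
v(t):=\min_{[t,\omega]}f\ \text{ if }f>u_i\text{ there},\qquad v(t):=\max_{[\alpha,t]}f\ \text{ if }f<u_i\text{ there}.
$$

Since $u_i$ is nondecreasing, $v$ lies between $f$ and $u_i$. It is nondecreasing on each component and equals $u_i$ outside the components, so it is continuous and nondecreasing. A running extremum is locally constant where it differs from $f$, as required.

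Note that $t_0\notin O$. On the closure of a component of $O$ consider the path $Y^2:=Y^1+(v-f)z$. Here $\ell_i(Y^2)=v$ is constant, so the increments of $Y^2$ lie in $L\cap\ker\ell_i$. For $k\neq i$ the functions $\ell_k(Y^2)$ differ from the admissible functions $\ell_k(Y^1)$ by at most $C|v-f|$, and this error vanishes at an endpoint of the component. Apply the induction hypothesis with the subspace $L\cap\ker\ell_i$. We obtain a path $Y^3$ which satisfies the constraints $k\ne i$, and for which

$$
\ell_i(Y^3)=v,\qquad\|Y^3-Y^1\|\le C|v-f|.\tag{3.1}
$$

Let $\tilde Y=Y^3$ on each component of $O$, and $\tilde Y=Y^1$ elsewhere. By (3.1) this path is continuous, $\ell_i(\tilde Y)=v$, and $\|\tilde Y-Y\|\le Ce$. The constraints $k\in I_2$ hold pointwise. For $k\in I_1$, $k\neq i$, the function $\ell_k(\tilde Y)$ is nondecreasing on the closure of each component and agrees outside $O$ with the nondecreasing function $\ell_k(Y^1)$. Hence it is nondecreasing. ∎

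Applied to multipliers, lemma 3.1 bounds the speed at which a monotone solution has to move.

**Lemma 3.2** *For every matrix $F$ there is a constant $\gamma'$ with the following property. Let $\beta$ be Lipschitz on $[\alpha,\omega]$ with constant $\Lambda$, and suppose that $FJ\ge\beta$ for some nondecreasing Lipschitz function $J$. Then for every $\varepsilon>0$ there is a nondecreasing function $P$, with Lipschitz constant at most $\gamma'\Lambda$, such that $FP\ge\beta-\varepsilon$.*

**Proof.** Suppose that no such $P$ exists, for a constant $\gamma'$ to be chosen below. Separate the convex set of the functions $FP-\beta+\varepsilon$ from the open cone of strictly positive continuous functions. This gives a nonzero vector measure $\pi\ge0$ such that $\int(FP-\beta+\varepsilon)^Td\pi\le0$ for all $P$ with $0\le P'\le\gamma'\Lambda$.

Put $\bar\lambda:=\pi([\alpha,\omega])$ and $\lambda(t):=\pi((t,\omega])$. Since $P(\alpha)$ is arbitrary, $F^T\bar\lambda=0$. Integrating by parts and maximizing over $P'$, we get

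$$
\gamma'\Lambda\int_\alpha^\omega\|(F^T\lambda)_+\|\,dt<\Theta(\lambda):=\beta(\alpha)^T\bar\lambda+\int_\alpha^\omega\lambda^T\beta'\,dt.\tag{3.2}
$$

Keeping $\bar\lambda$ fixed and approximating in $L_1$, we may assume that $\lambda$ in (3.2) is continuous and nonincreasing, with $0\le\lambda\le\bar\lambda$.

The system $0\le z\le\bar\lambda$, $F^Tz\le0$ has the solution $z=0$. By lemma 3.1 there is a continuous nonincreasing $\tilde\lambda$ which satisfies this system at all times, and $\|\tilde\lambda-\lambda\|\le C\|(F^T\lambda)_+\|$ pointwise, where $C$ depends only on $F$. Take $\gamma'$ to be $C$ times the number of rows of $F$. Then (3.2) implies $\Theta(\tilde\lambda)>0$.

On the other hand, $y:=FJ-\beta$ is nonnegative, and hence

$$
\begin{aligned}
0&\le y(\alpha)^T(\bar\lambda-\tilde\lambda(\alpha))+y(\omega)^T\tilde\lambda(\omega)-\int y^Td\tilde\lambda\\
&=y(\alpha)^T\bar\lambda+\int\tilde\lambda^Ty'\,dt=\int(F^T\tilde\lambda)^TJ'\,dt-\Theta(\tilde\lambda)\le-\Theta(\tilde\lambda).
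\end{aligned}
$$

This is a contradiction. ∎

We now combine the two lemmas. No bound on the size or the speed of the functions $J_k$ below is assumed.

**Proposition 3.1** *Let $N$ be any matrix with $q$ columns, and let $\beta$ be Lipschitz on $[0,1]$ with $\beta(0)\le0$. Suppose that $J_k\in\mathcal J$ and $NJ_k\ge\beta-\varepsilon_k$, where $\varepsilon_k\to0$. Then there are $\tilde J_k\in\mathcal J$ such that $N\tilde J_k\ge\beta$ and $\|\tilde J_k-J_k\|_\infty\to0$.*

**Proof.** Fix an integer $p$. It suffices to show that every subsequence has a further subsequence along which exact solutions exist with $\|\tilde J_k-J_k\|_\infty\le C/p+o(1)$. Here $C$ depends only on $N$ and the Lipschitz constant of $\beta$, and $o(1)$ refers to $k\to\infty$. Put $t_r=r/p$ and $\Delta_r=[t_{r-1},t_r]$.

*Step 1: slow solutions.* Apply lemma 3.2 on $\Delta_r$ to the system

$$
NP\ge\beta-\varepsilon_k,\qquad J_k(t_{r-1})\le P\le J_k(t_r),\tag{3.3}
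$$

which is solved by $J_k$. We obtain nondecreasing functions $P_{k,r}$, with Lipschitz constant at most $C$, which satisfy (3.3) up to $o(1)$. Along a subsequence, $P_{k,r}-P_{k,r}(t_{r-1})$ converges uniformly to a function $Q_r$, for each $r$. The vectors $z_r=P_{k,r}(t_{r-1})$ then satisfy, up to $o(1)$, the fixed finite system

$$
z_1\ge0,\qquad z_{r+1}\ge z_r+Q_r(t_r)\quad(r<p),\qquad Nz_r\ge\max_{\Delta_r}(\beta-NQ_r)\quad(r\le p).
$$

The right hand sides for which a finite linear system is solvable form a closed set, so this system is solvable. By Hoffman's lemma it has solutions $z_{k,r}=P_{k,r}(t_{r-1})+o(1)$.

Put $P_r:=z_{k,r}+Q_r$, suppressing the index $k$. Then $NP_r\ge\beta$ on $\Delta_r$, $P_1(0)\ge0$ and $P_r(t_r)\le P_{r+1}(t_r)$. Since $P_r$ still satisfies (3.3) up to $o(1)$, there are vectors $b_r=J_k(t_r)+o(1)$ such that $b_0=0$ and $b_{r-1}\le P_r\le b_r$ on $\Delta_r$.

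*Step 2: following $J_k$.* On $\Delta_r$ consider nondecreasing paths $Y$ subject to the constant constraints

$$
b_{r-1}-P_r(t_{r-1})\le Y\le b_r-P_r(t_r),\qquad NY\ge-\min_{\Delta_r}(NP_r-\beta).\tag{3.4}
$$

The zero vector satisfies (3.4). The functions $P_r$ and $\beta$ vary by at most $C/p$ on $\Delta_r$. Therefore $J_k-P_r$ violates (3.4) by at most $C/p+o(1)$, and it is within $C/p$ of a nondecreasing path. Lemma 3.1 gives a continuous nondecreasing solution $Y$ of (3.4) within $C/p+o(1)$ of $J_k-P_r$. By fine piecewise linear interpolation we may take it to be Lipschitz.

The function $G_r:=P_r+Y$ is nondecreasing and Lipschitz on $\Delta_r$. It satisfies $NG_r\ge\beta$ and $b_{r-1}\le G_r\le b_r$, and is within $C/p+o(1)$ of $J_k$.

*Step 3: removing jumps.* With $G_0(0):=0$, the jumps $e_r:=G_{r+1}(t_r)-G_r(t_r)$, $0\le r<p$, are nonnegative and have norm at most $C/p+o(1)$. For small $\tau>0$ define

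$$
\tilde J_k(t):=G_{r+1}(t)-\bigl(1-(t-t_r)/\tau\bigr)_+e_r,\qquad t\in\Delta_{r+1}.
$$

Then $\tilde J_k\in\mathcal J$, and it is within $C/p+o(1)$ of $J_k$. If $N_ie_r\le0$, the modification does not harm the $i$-th inequality on $\Delta_{r+1}$. If $N_ie_r>0$, then $N_i\tilde J_k-\beta_i$ is nonnegative at $t_r$ (for $r=0$ because $\beta(0)\le0$), and it is increasing on $[t_r,t_r+\tau]$ when $\tau$ is small enough. Thus $N\tilde J_k\ge\beta$. ∎

## 4 Integrable costs

Our first main result concerns the full class of costs admitted in [9]. It needs no Lipschitz continuity.

**Proposition 4.1** *Suppose that $(CLP)$ is consistent and* (A1) *holds. Then $\mathrm{val}(CLP)=\mathrm{val}(CLP')$ for every integrable $c$ iff*

$$
N_i\ge0\quad\text{for every }i\text{ such that }Z_i\ne\emptyset.\tag{4.1}
$$

*If* (4.1) *fails, then for some integrable $c$ the primal value is finite and the dual value is $-\infty$.*

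**Proof.** Suppose that (4.1) holds. By compactness of $[0,1]$ and averaging, there are $x^0\in\Phi_0$ and $\eta>0$ such that the slack of $x^0$ is at least $\eta$ in every row with $Z_i=\emptyset$. Take the $\varepsilon_k$-plans $(w,J_k)$ of lemma 2.1, with controls $x_k$ and slacks $y^k$.

In a row with $N_i=0$ the slack does not depend on $k$, and so it is nonnegative. In a row with $N_i\ge0$, $N_i\ne0$, we have

$$
y_i^k(t)\ge(Vw-Vx^0)_i(t)\ge-C_0t
$$

for a constant $C_0>0$. Choose $\rho>0$ such that $\rho\sum_lN_{il}\ge C_0$ in all rows of this kind. Given $\tau\in(0,1)$, add $\rho\min\{t,\tau\}$ to every component of $J_k$. As soon as $\varepsilon_k\le C_0\tau$, the new slack is nonnegative in every row with $Z_i\ne\emptyset$. In the other rows it is at least $-C\tau$.

Fix $\lambda\in(0,1)$. For small $\tau$ and large $k$, the convex combination of the new control and $x^0$, with weight $\lambda$ on $x^0$, is feasible. Hence

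$$
\mathrm{val}(CLP)\le(1-\lambda)\Bigl(\langle c,x_k\rangle+C\int_0^\tau\|c\|\,dt\Bigr)+\lambda\langle c,x^0\rangle.
$$

Letting $k\to\infty$, then $\tau\downarrow0$, and then $\lambda\downarrow0$, we see that there is no gap.

Conversely, suppose that $t_0\in Z_i$ and $N_{il}<0$. Let $\varpi$ be a common modulus of continuity of the functions $\beta_w$, and choose small numbers $\delta_k\downarrow0$ with $\sum_k(\delta_k+\varpi(\delta_k))<\infty$. Every plan has $y_i\ge0=y_i(t_0)$, and therefore

$$
N_i\bigl(J(t)-J(t_0)\bigr)\ge-\varpi(|t-t_0|).\tag{4.2}
$$

We use costs $c=\theta g_i$ with an integrable scalar function $\theta$. For these, $\langle c,x\rangle$ differs from $\int\theta N_iJ'\,dt$ by at most $C\|\theta\|_1$. There are three cases.

(a) Suppose that $t_0<1$. Let $\theta$ be the sum of the indicator functions of the intervals $[t_0,t_0+\delta_k]$. By (4.2) the primal value is finite. Now fix a plan, and add to $J_l$ an increment of size $\varepsilon$ spread over $[t_0,t_0+\delta_k]$. This gives a $C\varepsilon$-plan and lowers the cost by at least $k\varepsilon|N_{il}|$. Since $k$ is arbitrary, the dual value is $-\infty$ by (2.2).

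(b) Suppose that $t_0=1$, and that some row $i'$ with $1\in Z_{i'}$ has an entry $N_{i'l'}>0$. Take $c=\theta g_{i'}$, where $-\theta$ is the sum of the indicator functions of the intervals $[1-\delta_k,1]$. Inequality (4.2) for the row $i'$ shows that the primal value is finite. Increments of $J_{l'}$ show, as in (a), that the dual value is $-\infty$.

(c) Suppose that $t_0=1$, and that $N_{i'}\le0$ for all rows with $1\in Z_{i'}$. Some plan $(w^0,J^0)$ has positive slack in all the remaining rows on an interval $[1-\delta,1]$. Take any plan $(w,J)$ and any $\tau$ in this interval, and stop $J$ at the time $\tau$. The stopped pair can violate only the remaining rows, and only after $\tau$. Hence its convex combination with $(w^0,J^0)$ is a plan if it gets a small positive weight.

The $i$-th slack of this plan vanishes at $t=1$, which means that $N_i(J(\tau)-J(1))=0$. Thus $N_iJ$ is constant on $[1-\delta,1]$ for every plan. Let $\theta$ be the sum of the indicator functions of the intervals $[1-\delta_k,1]$, with $\delta_k\le\delta$. Then the primal value is finite, and the dual value is $-\infty$ as in (a). ∎

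Condition (4.1) is vacuous under the Slater condition, where all sets $Z_i$ are empty, and under (C1), where $q=0$. It also allows for equality constraints on the rate limited controls, and for initially empty buffers which the unlimited controls can only fill.

## 5 Bounded and continuous costs

For smaller classes of costs, (4.1) is no longer necessary. In this section we assume (A1) and the following.

**(A2)** The function $a$ is Lipschitz continuous, and $M(s,\cdot)$ is Lipschitz continuous uniformly in $s$.

The functions $\beta_w$, $\|w\|_\infty\le R$, then have a common Lipschitz constant $\Lambda>0$. Let

$$
T_i:=\{t\in Z_i:\ \sigma_i\text{ is continuous at }t\},
$$

and let $T_i^\delta$ be the open $\delta$-neighborhood of $T_i$ in $[0,1]$, which is empty if $T_i$ is. The next lemma shows that $T_i$ can differ from $Z_i$ only by the point $0$, after which a fast initial action may create slack at once.

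**Lemma 5.1** *Suppose that $(CLP)$ is consistent and* (A1), (A2) *hold. Then each $T_i$ is closed and contains $Z_i\setminus\{0\}$. Moreover, for every $\delta>0$ there are $\eta_\delta,R_\delta>0$ with the following property. For every $\tau\in(0,1)$ some $x\in\Phi_0$, with $\|x\|_1\le R_\delta$, has slack $y_i\ge\eta_\delta$ on $[\tau,1]\setminus T_i^\delta$ for all $i$.*

**Proof.** First, for every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-plan can be replaced by a plan while changing both $J$ and the slack by at most $\eta$. Indeed, given $\varepsilon_k$-plans $(w_k,J_k)$ with $\varepsilon_k\to0$, we can pass to a weak\* limit $w$ of a subsequence and apply proposition 3.1 with $\beta=\beta_w$.

Let $t_0\notin T_i$, and choose $\eta>0$ with $\limsup_{t\to t_0}\sigma_i(t)>3\eta$. Take $\varepsilon\le\eta$ as above and put $\rho=\varepsilon/(2\Lambda)$. Some plan $(w,J)$ has $y_i(t_1)>3\eta$ at a point $t_1$ with $|t_1-t_0|\le\rho$.

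Suppose that the interval $[\alpha,\omega]:=[t_0-\rho,t_0+\rho]\cap[\tau,1]$ is nonempty. Let $\varphi$ be linear from $0$ to $t_1$ on $[0,\alpha]$, equal to $t_1$ on $[\alpha,\omega]$, and equal to $\min\{1,t_1+t-\omega\}$ afterwards. Since $|\varphi(t)-t|\le2\rho$, the slack of $(w,J\circ\varphi)$ is at least $y\circ\varphi-\varepsilon$. Replacing this $\varepsilon$-plan by a plan, we obtain a feasible control whose $i$-th slack is at least $\eta$ on $[\alpha,\omega]$. Its $L_1$ norm is bounded independently of $\tau$.

In particular, $\sigma_i\ge\eta$ on $[t_0-\rho,t_0+\rho]\cap(0,1]$, which proves the assertions about $T_i$. For the last assertion, cover each compact set $[0,1]\setminus T_i^\delta$ by finitely many such neighborhoods and average the corresponding controls. ∎

We measure how much of the offending directions can be used near the sets $T_i$ by

$$
\kappa(\delta):=\sup_{\text{plans }(w,J)}\ \sum_{(i,l):\,N_{il}<0}\ \int_{T_i^\delta}J_l'(t)\,dt.\tag{5.1}
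$$

We also need the following set of indices, which is found by finite linear programming:

$$
\mathcal R:=\{l:\ z_l>0\text{ for some }z\ge0\text{ with }Nz\ge0\}.
$$

**Proposition 5.1** *Suppose that $(CLP)$ is consistent and* (A1), (A2) *hold.*

(i) *There is no duality gap for every essentially bounded $c$ iff $\kappa(\delta)\to0$ as $\delta\downarrow0$.*

(ii) *There is no duality gap for every continuous $c$ iff*

$$
N_{il}\ge0\quad\text{whenever }T_i\ne\emptyset\text{ and }l\in\mathcal R.\tag{5.2}
$$

(iii) *There is no duality gap for any $c$ of bounded variation.*

**Proof.** Take the $\varepsilon_k$-plans $(w,J_k)$ of lemma 2.1. By proposition 3.1 there are plans $(w,\tilde J_k)$ with $\eta_k:=\|\tilde J_k-J_k\|_\infty\to0$. If $c$ has bounded variation, then integration by parts gives $\langle c,D(\tilde J_k-J_k)'\rangle\to0$. This proves (iii).

*Sufficiency in* (i) *and* (ii). For other costs we have to control the total variation of the correction. Fix $\delta>0$ with $\kappa(2\delta)<\infty$, the existence of which is checked below, and a partition of $[0,1]$ into closed intervals of length less than $\delta$. Split the first interval at a point $\tau_k>0$ such that $\|J_k(\tau_k)\|\le1/k$. Call an index $l$ *restricted* on an interval $\Delta$ of this partition if $\Delta=[0,\tau_k]$, or if $N_{il}<0$ for some $i$ such that $\Delta$ meets $T_i^\delta$. In the latter case $\Delta\subset T_i^{2\delta}$.

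We define $\hat J_k$ on $\Delta=[\alpha,\omega]$ as follows. For restricted $l$ put $\hat J_{k,l}=\tilde J_{k,l}$. For the other $l$ let

$$
f:=J_{k,l}-J_{k,l}(\alpha),\qquad\tilde f:=\tilde J_{k,l}-\tilde J_{k,l}(\alpha),\qquad r(t):=\max_{[\alpha,t]}(\tilde f-f),
$$

and put

$$
\hat J_{k,l}:=\tilde J_{k,l}(\alpha)+\min\{f+r,\ \tilde f(\omega)\}.
$$

This function is Lipschitz and nondecreasing, and agrees with $\tilde J_{k,l}$ at both ends of $\Delta$. Hence $\hat J_k\in\mathcal J$. Since $|\tilde f-f|\le2\eta_k$ and $0\le r\le2\eta_k$, we have

$$
0\le\hat J_k-\tilde J_k\le4\eta_k.\tag{5.3}
$$

For unrestricted $l$, the variation of $\hat J_{k,l}-J_{k,l}$ on $\Delta$ is at most $6\eta_k$. Indeed, $r$ contributes at most $2\eta_k$ until $f+r$ reaches $\tilde f(\omega)$, and afterwards $f$ increases by at most $4\eta_k$. For restricted $l$, the variation is at most $2\eta_k$ plus twice the increment of $\tilde J_{k,l}$ on $\Delta$. This increment tends to zero for $\Delta=[0,\tau_k]$. The number of intervals does not depend on $k$, so that

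$$
\sum_l\int_0^1|\hat J_{k,l}'-J_{k,l}'|\,dt\le2\kappa(2\delta)+o(1),\qquad\|\hat J_k-J_k\|_\infty\to0.\tag{5.4}
$$

By (5.3) and the choice of the restricted indices, the $i$-th slack of $(w,\hat J_k)$ is nonnegative on $[0,\tau_k]\cup T_i^\delta$. Elsewhere it is at least $-C\eta_k$. Combine this pair with the control given by lemma 5.1 for $\tau=\tau_k$, the latter with a fixed weight $\lambda\in(0,1)$. The result is feasible for large $k$. Letting $k\to\infty$ and then $\lambda\downarrow0$, we obtain for bounded $c$ that

$$
\mathrm{val}(CLP)\le\mathrm{val}(CLP')+\limsup_{k\to\infty}|\langle c,D(\hat J_k-J_k)'\rangle|.\tag{5.5}
$$

If $\kappa(\delta)\to0$, then all small $\delta$ can be used. The last term of (5.5) is at most $C\|c\|_\infty\kappa(2\delta)$, and so there is no gap.

Suppose now that (5.2) holds. All plans satisfy $J(1)\ge0$ and $NJ(1)\ge-C$. By Hoffman's lemma, $J(1)$ is within a bounded distance of the cone $\{z\ge0:Nz\ge0\}$. Hence $J_l(1)$ is bounded over all plans for $l\notin\mathcal R$, and $\kappa(2\delta)$ is finite. By (5.4) the functions $\hat J_k-J_k$ have bounded variations and tend to zero uniformly. The last term of (5.5) therefore vanishes for continuous $c$.

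In both necessity proofs we take $c=\theta g_i$ with $0\le\theta\le1$. By (2.3), every pair in $W_0\times\mathcal J$ satisfies

$$
|y_i'-N_iJ'|\le\Lambda\ \text{ a.e.},\qquad\Bigl|\langle c,x\rangle-\int_0^1\theta y_i'\,dt\Bigr|\le C\int_0^1\theta\,dt.\tag{5.6}
$$

For a plan we have $0\le y_i\le\sigma_i$, and hence, on every closed interval $\Delta$,

$$
\Bigl|\int_\Delta y_i'\,dt\Bigr|\le\sup_\Delta\sigma_i.\tag{5.7}
$$

*Necessity in* (ii). Let $t_0\in T_i$, $N_{il}<0$, $z\ge0$, $Nz\ge0$ and $z_l>0$. Choose disjoint nondegenerate closed intervals $E_k$, which converge to $t_0$ and do not contain it, such that $\sum_k\sup_{E_k}\sigma_i\le1$. Let $\theta$ be a continuous trapezoidal function of height $1/k$ on the left half of $E_k$, for each $k$, and zero elsewhere. Then $\theta$ is continuous. Its upper level sets meet each $E_k$ in an interval, so the primal value is finite by (5.6) and (5.7).

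Let $\bar z$ be obtained from $z$ by keeping the components $l'$ with $N_{il'}<0$ and setting the others to zero. Fix a plan. On each of $E_1,\dots,E_p$, add to $J$ the increment $\varepsilon\bar z$ over the top of the trapezoid, and then the increment $\varepsilon(z-\bar z)$ over the right half. Since $Nz\ge0$, this gives a $C\varepsilon$-plan with $C$ independent of $p$. The cost changes by $\varepsilon N_i\bar z\sum_{k\le p}1/k$, which tends to $-\infty$ with $p$. By (2.2) the dual value is $-\infty$.

*Necessity in* (i). Suppose that $\kappa(\delta)$ does not tend to zero. Then there are $i,l$ and $\eta>0$ such that $N_{il}<0$ and, for every neighborhood $\Xi$ of $T:=T_i$, some plan has $\int_\Xi J_l'\,dt\ge\eta$. Below, interiors and boundaries are relative to $[0,1]$.

Fix $\zeta>0$. Choose disjoint nondegenerate closed intervals $E_k\subset[0,1]\setminus T$, whose distances from $T$ tend to zero, such that

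$$
\sum_k\Bigl(|E_k|+\sup_{E_k}\sigma_i\Bigr)\le\zeta
$$

and every neighborhood of a boundary point of $T$ contains infinitely many of them. They can be chosen successively near the points of a countable dense subset of the boundary, each point being used infinitely often, because $\sigma_i$ tends to zero at those points. If the boundary is empty, no intervals are chosen. Choose also a set $S\subset T$ of measure at most $\zeta$ such that both $S$ and its complement have positive measure in every nondegenerate subinterval of $T$. Let $\theta$ be the indicator function of $E:=S\cup\bigcup_kE_k$.

For a plan, $y_i$ vanishes on $T$, and hence $y_i'=0$ a.e. on $S$. By (5.6) and (5.7),

$$
\mathrm{val}(CLP)\ge-C\zeta.\tag{5.8}
$$

Let $\Delta$ be an interval with a point of $T$ in its interior. For every $p$ it contains sets $A_1,B_1,\dots,A_p,B_p$ of positive measure, each lying to the left of the next, such that $A_r\subset E$ and $B_r\cap E=\emptyset$. Near an interior point of $T$ this follows from the choice of $S$. Near a boundary point it follows from the choice of the $E_k$, which accumulate only at points of $T$.

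Given $\rho>0$, take a finite $\rho/4$-net in $T$. Assign to each point of the net the times within distance $\rho/2$ for which it is a nearest point of the net. This gives finitely many nonoverlapping intervals $\Delta$ of the above kind, of length at most $\rho$, whose union $\Xi$ is a neighborhood of $T$. Choose a plan $(w,J)$ with $\int_\Xi J_l'\,dt\ge\eta$.

We rearrange $J$ on each $\Delta$. Divide $\Delta$ into $p$ consecutive pieces on which the increments of $J$ have norm at most $\rho$, and take sets $A_r,B_r$ as above. Spread the increment of $J_{l'}$ over the $r$-th piece uniformly over $A_r$ if $N_{il'}<0$, and over $B_r$ otherwise. The resulting function $\hat J\in\mathcal J$ equals $J$ outside $\Xi$. Each of its values on $\Delta$ is within $\rho$ of a value of $J$ on $\Delta$, so $(w,\hat J)$ is a $C\rho$-plan. Moreover,

$$
\int_\Xi\theta N_i\hat J'\,dt\le N_{il}\eta.
$$

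Each $\Delta$ meets $T$, and therefore each set $E_k\setminus\Xi$ is an interval or is empty. Since $S\subset\Xi$, inequality (5.7) gives $\int_{E\setminus\Xi}y_i'\,dt\le\zeta$. By (5.6), the cost of $(w,\hat J)$ is at most $N_{il}\eta+C\zeta$, with $C$ independent of $\rho$ and $\zeta$. Letting $\rho\downarrow0$ we get

$$
\mathrm{val}(CLP')\le N_{il}\eta+C\zeta.
$$

For small $\zeta$ this and (5.8) give a duality gap. ∎

Shapiro observed that (C1) is stronger than boundedness of the feasible set. The difference between the two conditions can now be described.

**Corollary 5.1** *Suppose that* (A1) *holds and that the feasible set of $(CLP)$ is nonempty and bounded. Then there is no duality gap for every integrable cost iff* (C1) *holds. If* (A2) *holds as well, then there is no duality gap for any continuous cost.*

**Proof.** Condition (C1) is sufficient by propositions 2.1 and 4.1. Conversely, suppose that (4.1) holds and $q\ge1$. Take a plan with uniformly positive slack in the rows with $Z_i=\emptyset$. A fixed small increment can be added to $J_1$ over an arbitrarily short interval without losing feasibility, which contradicts boundedness. Thus $q=0$, and (C1) follows from (A1).

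Finally, if $z\ge0$, $z\ne0$ and $Nz\ge0$, then $Dz\ne0$ is a recession direction of $\Phi_0$. Hence $\mathcal R$ is empty and (5.2) holds. ∎

The four classes of costs lead to four different conditions. This is shown by the following systems, imposed for all $t\in[0,1]$, in which $x\ge0$ is the only pointwise constraint.

- For $\int_0^tx\,ds\le0$, condition (4.1) fails while $\kappa\equiv0$. Some integrable cost gives a gap, but no bounded cost does.
- For $\int_0^tx\,ds=t$, we have $\kappa\equiv1$ and $\mathcal R=\emptyset$. Some bounded cost gives a gap, but no continuous cost does.
- For $\int_0^t(x_1-x_2)\,ds=0$, condition (5.2) fails. Some continuous cost gives a gap, but no cost of bounded variation does.

Two more examples show that neither the constancy of $M(s,t)D$ nor the Lipschitz continuity of $a$ can be omitted from proposition 5.1, even for a constant cost.

First, minimize $-\int_0^1x\,dt$ over $x\ge0$ subject to $\int_0^tsx(s)\,ds\le0$ and $\int_0^tx\,ds\le1$. Only $x=0$ is feasible. A unit mass concentrated near $0$ is almost feasible, so the dual value is $-1$ by (2.2).

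Second, minimize $-\int_0^1x_1\,dt$ over $x=(x_1,x_2,x_3)\ge0$, $x_1\le1$, subject to

$$
\int_0^t(t-2s)x_1(s)\,ds=0,\qquad\int_0^tx_1\,ds-t\cos^2(1/t)\le X(t)\le t\sin^2(1/t),
$$

where $X(t):=\int_0^t(x_2-x_3)\,ds$. Assumption (A1) holds by proposition 2.1, and the kernel is Lipschitz. Differentiating the equation shows that $x_1$ is a constant $\nu$. Then $X(t)\le0$ at the zeros of $\sin(1/t)$ and $X(t)\ge\nu t$ at the zeros of $\cos(1/t)$. Since $X$ is Lipschitz, $\nu=0$, and the primal value is $0$. On the other hand, the choice $x_1=1$ is almost feasible when $X$ is a Lipschitz function uniformly close to $t\sin^2(1/t)$. Hence the dual value is $-1$.
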